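# Collective optimality of decentralized learning with long inherited memory in low-dimensional lattice swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, agents compare rewards computed from a running memory, and tend to copy the policy and memory of a better neighbor. When agents interact physically, a policy that benefits its carrier may harm the swarm, and it is not clear what this process optimizes. We study the question for swarms that fill a lattice, with finitely many states and policies and arbitrary homogeneous finite-range interactions. The *collective reward* of a policy is the reward of the stationary mean observable in a swarm where every agent uses it. We assume that the best policies have a strictly larger collective reward than the others, whichever stationary state is considered.

In one dimension with any local exchange motion, and in two dimensions with diffusive motion or none, we prove that the best policies take over when selection is weak and memory is long. The probability of takeover tends to one with the number of initial carriers. The two thresholds are independent of each other and of the swarm size. No closure, no linearization of the teaching rule and no separation of physical and teaching time scales is used. With rare mutations, every homogeneous stationary state concentrates on the best policies.

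The conclusion fails in three or more dimensions. For a two-policy task we find the exact weak-selection threshold, whose long-memory limit is Pólya's return probability. Below it, the worse policy takes over at every memory time, for sufficiently weak selection. The conclusion can also fail when the better agent always teaches.

## I. Introduction

Robot swarms can learn without a central unit by passing controllers from one robot to another [1,2]. Jung, Ozawa and Bertin proposed a kinetic theory of this process [3], which was developed by Jung, Asnacios, Ozawa, Dauchot and Bertin [4] and applied to time-dependent targets in Ref. [5]. In that theory, an effective reward ranks the policies. The derivation neglects physical interactions and correlations between agents, and it linearizes the teaching rule. Ref. [4] identifies the coupling between social learning and physical interactions as a central open challenge.

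Interactions raise a question of principle. The designer wants the policy that works best when the whole swarm adopts it. The agents only compare individual performances, and they do so where different policies meet. An agent may then profit from the efforts of its neighbors, or from a physical state produced by its previous policy. Nothing in the rule appears to prevent such free riders from spreading.

Evolutionary game theory suggests that this concern is justified. Spatial structure favors cooperation only under conditions on benefits and costs [6–8]. For pairwise comparison on regular graphs, it does not favor cooperation in the donation game at all [9]. In the rigorous theory of voter model perturbations [10,11], the winner depends on the payoffs of mixed encounters.

Memory is known to change this picture. Averaging payoffs over the past helps cooperation in lattice simulations [12,13], and effects passed to later generations can favor altruism [14]. The closest result to ours is that of Bergin and Bernhardt [15]. They showed that players of a symmetric game who imitate the action with the best long historical average reach the highest symmetric payoff. Purpose-built rules can also maximize welfare [16]. These two results concern a fixed number of players and a static game, in the limit of vanishing noise.

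In this paper, we show that the learning rule of Refs. [2–4] solves the collective problem on low-dimensional lattices, under the conditions stated in the abstract. The reason is that the memory travels with the policy. A memory therefore records the experience of a *lineage* of teachers, and in low dimension a lineage spends almost all of its time among relatives, which share its policy. Even at an interface, a long memory reports what the policy achieves in a swarm of its own. The performance in mixed encounters drops out.

The proof builds on classical ideas: clustering of the voter model [17,18], an infrared argument in the manner of Mermin and Wagner [19], exponential first moments for branching systems [20], and the growth of the biased voter model [21]. To our knowledge, the optimality theorem and its dependence on dimension are new.

The paper is organized as follows. Section II defines the model and states the main results. Section III determines what a family of agents observes in the absence of selection. Section IV deduces the behavior of memories and policies. Section V solves an explicit task, which shows the limits of the main theorem. Section VI discusses the results.

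## II. Agent-based model and main results

### A. Agents and physical dynamics

Let $\Lambda$ be $\mathbb Z^d$ (then $L=\infty$) or the torus $(\mathbb Z/L\mathbb Z)^d$, with nearest-neighbor bonds. We write $|x-y|$ for the graph distance and $B(x,\ell)$ for the closed ball. Each site $x$ holds one agent, with a state $s_x\in\mathcal S$, a policy $p_x\in\mathcal P$ and a memory $m_x\in\mathcal M$. The sets $\mathcal S$ and $\mathcal P$ are finite, and $\mathcal M$ is a compact convex subset of a Euclidean space.

The physical dynamics is translation invariant, has a finite range $r$, and consists of two moves.

1. At each site $x$, at a fixed rate, the states in $B(x,r)$ are redrawn from a law that depends on the states and policies in this ball.
2. The two agents of a bond $a$ exchange positions at a rate $\nu_a\ge0$ that depends on the states and policies within distance $r$ of $a$. They carry their state, policy and memory with them.

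We assume no reversibility, isotropy or irreducibility. The motion is called *diffusive* if $\nu_a$ is a constant $\nu\ge0$. This includes agents at rest.

### B. Memory and policy dynamics

Each agent measures an observable $G_x\in\mathcal M$, a translation-covariant function of the states and policies in $B(x,r)$. Between jumps,

$$\frac{dm_x}{dt}=\kappa\,(G_x-m_x),\tag{1}$$

so that $1/\kappa$ is the memory time. The reward is a continuous function $R$ on $\mathcal M$. Agent $x$ teaches a neighbor $y$ at rate

$$1+\tanh\big[\alpha\,(R(m_x)-R(m_y))\big].\tag{2}$$

The student then copies $p_x$ and $m_x$, and keeps its own state. This is the rule of Ref. [4], with $\kappa=\lambda_{\mathcal M}$, $\alpha=\alpha_T$, and a time unit in which $\lambda_T=2$. The physical rates are arbitrary in this unit.

We normalize $\mathcal M$ to have diameter at most one and $R$ to have oscillation at most one. We take $\alpha\le1$, except in Sec. V B.

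Finally, each agent mutates at rate $\mu$. It then draws a policy uniformly from $\mathcal P$ and keeps its state and memory. Unless stated otherwise, $\mu=0$. The dimension, the physical dynamics, $G$ and $R$ together form the *task*.

### C. Collective reward and takeover

Give all agents of $\mathbb Z^d$ the same policy $p$, and let $\mathcal L_p$ be the generator of the resulting dynamics of the states. Define

$$\Gamma(p)=\{\pi(G_0):\ \pi\text{ is translation invariant and stationary for }\mathcal L_p\}.$$

This is a nonempty compact convex subset of $\mathcal M$. When it is a single point $g(p)$, the collective reward of $p$ is $R(g(p))$. To allow for several phases, we call a nonempty proper subset $\mathcal P^*\subset\mathcal P$ *collectively optimal* if

$$\Delta:=\min_{p\in\mathcal P^*}\min_{\Gamma(p)}R-\max_{p\notin\mathcal P^*}\max_{\Gamma(p)}R>0 .\tag{3}$$

If every $\Gamma(p)$ is a point, the set of maximizers of the collective reward satisfies (3), unless all policies tie. Condition (3) involves only swarms with a single policy.

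**Definition.** A set $\mathcal P^*$ *takes over* if there are $v>0$ and numbers $q_n>0$, with $q_n\to1$, such that the following holds. From any initial configuration in which at least $n\ge1$ agents use policies in $\mathcal P^*$, with probability at least $q_n$ there is a site $o$ such that

$$p_x(t)\in\mathcal P^*\qquad\text{for all }t\ge0\text{ and all }x\in B(o,vt).\tag{4}$$

Initial states and memories are arbitrary. With infinitely many initial carriers, (4) holds almost surely. On a torus, (4) means that the whole swarm has learned by time $dL/(2v)$.

**Theorem 1.** *Suppose that $d=1$, or that $d=2$ and the motion is diffusive. Let $\mathcal P^*$ be collectively optimal. There are $\alpha_0,\kappa_0>0$ and $L_0<\infty$, depending only on the task, such that $\mathcal P^*$ takes over whenever*

$$0<\alpha\le\alpha_0,\qquad 0<\kappa\le\kappa_0,\qquad L_0\le L\le\infty .$$

*The speed $v$ and the numbers $q_n$ do not depend on $L$. The same set $\mathcal P^*$ still takes over if any term of range $r$ with values in $[0,\alpha_0]$ is added to the exchange rates.*

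The last sentence allows weak policy-dependent self-propulsion in the plane.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\alpha$ and $\kappa$ as above and let $\Lambda=\mathbb Z^d$. As $\mu\downarrow0$, the probability that $p_0\notin\mathcal P^*$ tends to zero, uniformly over all translation-invariant stationary laws of the swarm.*

Two examples illustrate the scope of these statements.

First, let neighbors play any symmetric matrix game, with $G_x$ the mean payoff of $x$ and $R(m)=m$. Then the strategies with the largest diagonal payoff take over, whatever the off-diagonal entries.

Second, let agents at rest in the plane carry Ising spins with Glauber dynamics. Take the ferromagnetic coupling as the policy and the alignment with the neighbors as the observable. Each $\Gamma(p)$ is a point, because homogeneous stationary states are Gibbs states [22, Ch. IV], and these are mixtures of the plus and minus states [23]. The swarm thus learns the best available coupling even if it is critical, in which case the physical relaxation time is infinite.

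### D. Construction and lineages

We use the standard graphical construction [22]. State updates and exchanges are proposed by Poisson marks of bounded rate, each carrying an independent uniform variable. Each oriented bond carries teaching marks of rate $2$, with a variable $U$ uniform on $[0,2]$. Teaching occurs if $U$ is smaller than the rate (2). The memories can affect the outcome only if $|U-1|\le\alpha$, and we call such a mark *selective*.

Influence propagates along time-ordered chains of marks, in which consecutive marks are at bounded distance. The mean number of chains of $n$ marks in $[0,t]$ that start or end near a given site is at most $(Ct)^n/n!$. Summing over the values of $n$ needed to span a distance $\ell$ gives

$$\mathbb P\big(\text{a chain from or to }x\text{ spans a distance}\ge\ell\text{ during }[0,t]\big)\le Ce^{Ct-\ell}.\tag{5}$$

The process is therefore well defined and Feller. We denote its generator by $\mathcal L$. Unless stated otherwise, the constants $C,C_i,c_i$ depend only on the task.

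The *lineage* of the agent at $(y,t)$ is the path $\gamma_y$ obtained by following its policy and memory backward in time, through exchanges and from students to teachers. The *family* $D_t$ of a founder $x$ is the set of sites whose lineage at time $t$ starts from $(x,0)$. All its members have the policy of the founder, and (1) gives

$$m_y(t)=e^{-\kappa t}m_x(0)+\int_0^t\kappa e^{-\kappa(t-t')}\,G_{\gamma_y(t')}(t')\,dt',\qquad y\in D_t.\tag{6}$$

Lineages move along chains. By (5), all moments of $|D_t|$ are bounded at fixed $t$, uniformly in $\alpha$, $\kappa$, $L$ and the initial configuration.

## III. Statistics of families without selection

In this section $\alpha=0$, so that the memories have no effect. Let $\partial D$ be the set of bonds with exactly one end in $D$. Each bond of $\partial D_t$ adds a member at rate one and removes a member at rate one, while exchanges conserve $|D_t|$. Hence

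$$\mathbb E|D_t|=1\tag{7}$$

for every initial configuration.

### A. Families have a small surface

Define the mean surface

$$\Sigma_T=\frac1T\int_0^T\mathbb E|\partial D_t|\,dt .$$

The next lemma is the only place where the assumptions on dimension and motion enter. The usual duality with coalescing random walks is not available for state-dependent motion, so we argue in Fourier space.

**Lemma 1.** *If $d=1$, or if $d=2$ and the motion is diffusive, then $\Sigma_T\le C/\log\min(T,L)$ for large $T$ and $L$, uniformly in the initial configuration.*

*Proof.* Let $\zeta$ be the indicator function of $D_t$ and let $\hat\zeta(k)=\sum_x\zeta(x)e^{ik\cdot x}$. Write $\langle\cdot\rangle_k$ for the normalized average over the wave vectors of $\Lambda$ in $(-\pi,\pi]^d$. Parseval's identity gives $\langle|\hat\zeta|^2\rangle_k=|D_t|$. For a jump process,

$$\mathcal L|\hat\zeta|^2=2\,\mathrm{Re}\big(\overline{\hat\zeta}\,\mathcal L\hat\zeta\big)+\sum_{\text{jumps}}\text{rate}\times|\text{jump of }\hat\zeta|^2 .$$

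Teaching contributes $2|\partial D_t|$ to the last sum, for every $k$. Exchanges contribute a nonnegative amount.

The contribution of teaching to $\mathcal L\hat\zeta$ is $-\omega\hat\zeta$, where $\omega(k)=2\sum_i(1-\cos k_i)\le|k|^2$. Diffusive motion adds $-\nu\omega\hat\zeta$. A general motion in $d=1$ adds $(e^{ik}-1)\hat\jmath(k)$, where

$$j(x)=\nu_{\{x,x+1\}}\,[\zeta(x)-\zeta(x+1)],\qquad \langle|\hat\jmath|^2\rangle_k\le C|D_t| .$$

Set $j=0$ in $d=2$. In both cases we obtain

$$\mathcal L|\hat\zeta|^2\ge2|\partial D_t|-C|k|^d\big(|\hat\zeta|^2+|\hat\jmath|^2\big).$$

Take expectations, integrate over $[0,T]$, divide by $|k|^d+1/T$ and average over $k$. Using (7),

$$2T\,\Sigma_T\Big\langle\frac1{|k|^d+1/T}\Big\rangle_k\le T\,\mathbb E|D_T|+C\int_0^T\mathbb E|D_t|\,dt\le CT .$$

The average on the left is at least a constant times $\log\min(T,L)$. ∎

### B. A family observes its own collective state

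**Lemma 2.** *Under the assumptions of Lemma 1, let $p$ be the policy of the founder and set*

$$\bar g_T=\frac1T\int_0^T\mathbb E\sum_{y\in D_t}G_y(t)\,dt .$$

*Then $\mathrm{dist}(\bar g_T,\Gamma(p))\to0$ as $T,L\to\infty$, uniformly in the initial configuration.*

*Proof.* For a local function $f$ of states and policies, let $f_y$ be its translate to $y$, and define

$$\pi_T(f)=\frac1T\int_0^T\mathbb E\sum_{y\in D_t}f_y(t)\,dt .$$

Configurations on a torus are extended periodically. By (7), $\pi_T$ is a probability measure on the compact space $(\mathcal S\times\mathcal P)^{\mathbb Z^d}$.

Consider any sequence of initial configurations with founder policy $p$, along which $T,L\to\infty$ and $\pi_T$ converges weakly to some $\pi$. It suffices to show that $\pi(G_0)\in\Gamma(p)$.

For a unit lattice vector $\mathbf e$, we have $|\pi_T(f_{\mathbf e})-\pi_T(f)|\le\|f\|_\infty\Sigma_T$. By Lemma 1, $\pi$ is translation invariant. The policy at the origin is $p$ under each $\pi_T$. Therefore all policies equal $p$ under $\pi$.

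Now let $f$ depend on the states only, and apply $\mathcal L$ to $\sum_y\zeta(y)f_y$. There is a radius $\ell_f$ such that

- $\mathcal L(\zeta(y)f_y)=(\mathcal L_pf)_y$ if $B(y,\ell_f)\subset D_t$;
- $\mathcal L(\zeta(y)f_y)=0$ if $B(y,\ell_f)$ is disjoint from $D_t$.

At most $C_f|\partial D_t|$ sites satisfy neither condition, and each contributes a bounded amount. Integrating over time and using (7), we get

$$|\pi_T(\mathcal L_pf)|\le\frac{2\|f\|_\infty}{T}+C_f\,\Sigma_T\longrightarrow0 .$$

Thus $\pi(\mathcal L_pf)=0$ for every local $f$, which characterizes stationarity [22, Ch. I]. Hence $\pi(G_0)\in\Gamma(p)$. ∎

## IV. Time evolution of memories and policies

We now restore selection and work under the assumptions of Theorem 1. Choose $\eta\in(0,1]$ such that $|R(m)-R(m')|\le\Delta/4$ whenever $|m-m'|\le\eta$.

An agent is *optimal* if $p_x\in\mathcal P^*$, and *suboptimal* otherwise. It is *faithful* if $\mathrm{dist}(m_x,\Gamma(p_x))\le\eta$. By (3), the reward of a faithful optimal agent exceeds that of a faithful suboptimal agent by at least $\Delta/2$.

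### A. Long memories are faithful

Selection may act many times during one memory time, and it favors lineages that have been lucky. We control this bias by exponential moments.

**Lemma 3.** *There are positive constants $\alpha_0,\kappa_1,L_0,A,c_1$ with the following property. For each $\kappa\le\kappa_1$ there is a time $t_0\in[A/\kappa,2A/\kappa]$ such that, for all $\alpha\le\alpha_0$, all $L\ge L_0$, every initial configuration and every founder,*

$$\mathbb E\,\#\{y\in D_{t_0}:\ y\text{ is not faithful}\}\le Ce^{-c_1t_0}.\tag{8}$$

*Proof.* Let $p$ be the policy of the founder. For a unit vector $u$, put $\psi(u)=\max_{g\in\Gamma(p)}u\cdot g$. If $m$ is at distance more than $\eta$ from the convex set $\Gamma(p)$, then $u\cdot m-\psi(u)>\eta$ for some $u$. This expression is $1$-Lipschitz in $u$, so it exceeds $3\eta/4$ for some $u$ in a fixed finite $\eta/4$-net of the sphere. It therefore suffices to treat one vector $u$.

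Set $X_y=u\cdot G_y-\psi(u)\in[-1,1]$. Choose $A\ge1$ with $e^{-A}\le\eta/4$, and put $\delta=\eta/(32A)$. By Lemma 2, we can fix $T\ge1$ and $L_0$ such that $\mathrm{dist}(\bar g_T,\Gamma(p))\le\delta$ for all initial configurations and all $L\ge L_0$.

*One time block without selection.* For $y\in D_T$, let $S_y=\int_0^TX_{\gamma_y(t)}(t)\,dt$. When $\alpha=0$, each member of $D_t$ has on average one descendant at time $T$, conditionally on the past. Hence

$$\mathbb E\sum_{y\in D_T}S_y=\int_0^T\mathbb E\sum_{z\in D_t}X_z(t)\,dt=T\,[u\cdot\bar g_T-\psi(u)]\le\delta T .$$

Since $|S_y|\le T$ and $e^z\le1+z+z^2$ for $|z|\le1$, it follows that

$$\mathbb E\sum_{y\in D_T}e^{\vartheta S_y}\le1+2\delta^2\qquad\text{for }0\le\vartheta\le\delta/T .$$

*One time block with selection.* Run the processes with and without selection from the same configuration, with the same marks. Let $x$ be the founder and $\ell$ a large radius. The two sums $\sum_ye^{\vartheta S_y}$ coincide if

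- no chain from $x$ leaves $B(x,\ell)$;
- no chain enters $B(x,2\ell)$ from outside $B(x,3\ell)$;
- $B(x,3\ell)\times[0,T]$ contains no selective mark.

By (5), one of these conditions fails with probability at most $C\ell^d(e^{CT-\ell}+\alpha T)$. Both sums are at most $e\,|D_T|$, so they are uniformly bounded in $L^2$. We apply the Cauchy–Schwarz inequality, taking first $\ell$ large and then $\alpha_0$ small. For $\alpha\le\alpha_0$ this gives

$$\mathbb E\sum_{y\in D_T}e^{\vartheta S_y}\le1+3\delta^2\qquad\text{for }0\le\vartheta\le\delta/T ,\tag{9}$$

uniformly in $\kappa$, in $L\ge L_0$ and in the initial configuration.

The additional exchanges allowed in Theorem 1 are generated by extra marks of rate $\alpha_0$, which we treat like selective marks. Thus (9) holds for them too. From here on, we use only that the exchange rates are bounded, translation invariant and of finite range.

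*Iteration.* Let $\kappa\le\kappa_1:=\eta/(8AT)$, $J=\lceil A/(\kappa T)\rceil$ and $t_0=JT$. For $y\in D_{t_0}$, let $S_y^{(i)}$ be the integral of $X$ along $\gamma_y$ over $[(i-1)T,iT]$, and put

$$\tilde S_y=\sum_{i=1}^Je^{-\kappa(t_0-iT)}S_y^{(i)} .$$

Condition on the past at time $(i-1)T$ and apply (9) to each member of $D_{(i-1)T}$, regarded as a new founder. Doing so for $i=J,\dots,1$ gives

$$\mathbb E\sum_{y\in D_{t_0}}e^{\delta\tilde S_y/T}\le e^{3\delta^2J}.$$

This step uses only linearity, and no independence between subfamilies. By Markov's inequality, the mean number of members with $\tilde S_y>4\delta t_0$ is at most $e^{-\delta^2J}$.

For every other member we use (6). Within a block, the weight $e^{-\kappa(t_0-t)}$ varies by at most $\kappa T$. Since $A\le\kappa t_0\le2A$,

$$u\cdot m_y(t_0)-\psi(u)\le e^{-A}+\kappa\tilde S_y+\kappa^2Tt_0\le\frac\eta4+8A\delta+2A\kappa T\le\frac{3\eta}4 .$$

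Summing over the net proves (8) with $c_1=\delta^2/T$. ∎

### B. Errors at interfaces

An *interface* is a bond joining an optimal agent and a suboptimal one. It is *misleading* if at least one of the two is not faithful.

Interfaces become rare as learning proceeds, so a small probability of error per site is not enough. We need misleading interfaces to be rare *relative to* interfaces. Write $|a-a'|$ for the distance between two bonds.

**Lemma 4.** *In the setting of Lemma 3, there is a function $\Phi\ge0$, depending on $\kappa$ but not on $\alpha$ or $L$, such that for every initial configuration and every bond $a$,*

$$\mathbb P(a\text{ is a misleading interface at time }t_0)\le\sum_{a'\text{ interface at time }0}\Phi(|a-a'|).$$

*Moreover,*

$$\varepsilon(\kappa):=\sup_{L,a'}\sum_a\Phi(|a-a'|)\,e^{\kappa(|a-a'|+2)}\longrightarrow0\qquad\text{as }\kappa\to0 .$$

*Proof.* By (5), the founder of a given agent at time $t_0$ lies within a distance of order $t_0$, except with probability $Ce^{-t_0}$. Summing (8) over these founders, the agent is unfaithful with probability at most $Ce^{-c_2t_0}$.

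If there is no interface at time $0$, there is never one. Otherwise, let $\ell$ be the distance from $a$ to the nearest initial interface. If $\ell\ge1$, the agents within distance $\ell$ of $a$ are initially all optimal or all suboptimal. Then $a$ can be an interface at time $t_0$ only if one of its two lineages has traveled a distance at least $\ell$. By (5), we may therefore take

$$\Phi(\ell)=C\min\big(e^{-c_2t_0},\,e^{C_1t_0-\ell}\big).$$

For $\ell\le2(C_1+1)t_0$, the factor $e^{\kappa\ell}$ is bounded because $\kappa t_0\le2A$. These terms contribute at most $Ct_0^de^{-c_2t_0}$ to $\varepsilon(\kappa)$. For larger $\ell$, we have $\Phi(\ell)e^{\kappa\ell}\le Ce^{-t_0-\ell/4}$, since $\kappa\le1/4$. Both contributions vanish as $t_0\ge A/\kappa\to\infty$. ∎

We now fix $\kappa_0\le\kappa_1$ such that $\varepsilon(\kappa)\le\Delta/24$ for all $\kappa\le\kappa_0$. This choice does not involve $\alpha$.

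### C. A Lyapunov function

Fix a site $o$ and $\theta\in(0,1]$. Put $h(x)=e^{-\theta|x-o|}$, and $h(a)=[h(x)+h(y)]/2$ for a bond $a=\{x,y\}$. Note that $|h(x)-h(y)|\le\theta h(a)$. Define

$$Z=\sum_{x\text{ suboptimal}}h(x),\qquad I=\sum_{a\text{ interface}}h(a),\qquad I'=\sum_{a\text{ misleading}}h(a).$$

For an interface $a$ with optimal end $x$ and suboptimal end $y$, let $\chi_a=\tanh[\alpha(R(m_x)-R(m_y))]$. Only events on interfaces change $Z$, and

$$\mathcal LZ=\sum_{a\text{ interface}}\Big[-2\chi_a\,h(a)+(1+\nu_a)\big(h(x)-h(y)\big)\Big].\tag{10}$$

We always have $\chi_a\ge-\alpha$. If $a$ is not misleading, then $\chi_a\ge\tanh(\alpha\Delta/2)\ge\alpha\Delta/4$. Set $\beta=\alpha\Delta/8$ and choose $\theta\le\kappa$ with $\theta(1+\max\nu_a)\le2\beta$. Then

$$\mathcal LZ\le-2\beta I+3\alpha I'.\tag{11}$$

Lemma 4 and the Markov property at time $t$ give

$$3\alpha\,\mathbb EI'(t+t_0)\le3\alpha\,\varepsilon(\kappa)\,\mathbb EI(t)\le\beta\,\mathbb EI(t).\tag{12}$$

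To absorb the delay $t_0$, define the following function of the initial configuration:

$$V=\mathbb EZ(t_0)+2\beta\int_0^{t_0}\mathbb EI(t)\,dt .$$

It is continuous by the Feller property. Since $|\mathcal LZ|\le CI$ and $I\le CZ$, we have $e^{-Ct}Z(0)\le\mathbb EZ(t)\le e^{Ct}Z(0)$. Hence there is a constant $K$, independent of $o$ and $L$, such that

$$K^{-1}Z\le V\le KZ .\tag{13}$$

By the Markov property,

$$\mathbb EV(t)-V(0)=\int_0^t\mathbb E\big[\mathcal LZ(t'+t_0)+2\beta I(t'+t_0)-2\beta I(t')\big]\,dt' .$$

Inserting (11) and (12), we find, for every initial configuration,

$$\mathbb EV(t)+\beta\int_0^t\mathbb EI(t')\,dt'\le V(0).\tag{14}$$

### D. Takeover

Theorem 1 follows from (13), (14) and the next lemma. The lemma holds in any dimension and for any set $\mathcal P^*$, whose carriers we continue to call optimal.

**Lemma 5.** *Suppose that there are $\theta,\beta,K>0$ such that, for each site $o$, some continuous function $V$ satisfies (13) and (14). Then $\mathcal P^*$ takes over, with $v$ and $q_n$ depending only on $\theta,\beta,K$ and the task. Moreover, for any prescribed site $o$ holding an optimal agent, (4) has probability at least $q_1$.*

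*Proof.* *Growth of a large seed.* Put $H=\sum_{z\in\mathbb Z^d}e^{-\theta|z|}$. If $Z<1$, the agent at $o$ is optimal. A shortest path from $o$ to a suboptimal site $x$ then contains an interface $a$. If $y$ is the end of $a$ farther from $o$, we have $h(x)\le h(a)e^{-\theta|x-y|}$. Summing over $x$ gives $Z\le HI$. With $\lambda=\beta/(KH)$, we conclude that

$$\beta I\ge\lambda V\qquad\text{whenever }Z<1 .$$

By (14) and the Markov property, $V(t)+\beta\int_0^tI\,dt'$ is a right-continuous supermartingale. Let $\tau=\inf\{t:Z(t)\ge e^{-\lambda t}\}$. Integration by parts shows that $e^{\lambda(t\wedge\tau)}V(t\wedge\tau)$ is a nonnegative supermartingale. Its value at a finite $\tau$ is at least $1/K$, so

$$\mathbb P(\tau<\infty)\le K^2Z(0).\tag{15}$$

If $\tau=\infty$, the ball $B(o,\lambda t/\theta)$ contains no suboptimal agent at any time $t$.

*Creation of a seed.* Let $o$ hold an optimal agent, and fix a spanning tree of $B(o,\ell)$ rooted at $o$. Consider the following event for the exchange and teaching marks, during $[0,1]$, on the bonds touching this ball. Each bond of the tree carries exactly one teaching mark, directed away from $o$, later than that of its parent bond, and with $U<1-\tanh1$. There is no other mark.

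This event has probability at least $\sigma_\ell>0$, uniformly in $L$. On it, $o$ remains optimal during $[0,1]$ and the whole ball is optimal at time $1$. Therefore

$$Z(1)\le H_\ell:=\sum_{|z|>\ell}e^{-\theta|z|}.$$

Among $n$ optimal sites we can select at least $n/|B(0,2\ell+2)|$ whose mutual distances exceed $2\ell+2$. Their seeding events are independent. We choose a successful site at time $1$ and apply (15) from that time. This proves (4), with $v=\min(1/3,\lambda/2\theta)$ and

$$q_n=\sup_\ell\Big[1-(1-\sigma_\ell)^{n/|B(0,2\ell+2)|}\Big]\big(1-K^2H_\ell\big),$$

where the volume of the ball is that in $\mathbb Z^d$. Since $H_\ell\to0$, we have $q_n>0$ and $q_n\to1$. Using only the prescribed site gives the last assertion. ∎

### E. Rare mutations

*Proof of Theorem 2.* In this proof, constants may depend on $\alpha$ and $\kappa$, but not on $\mu$. Consider a translation-invariant stationary law. Let $\iota$ and $\iota'$ be the mean numbers of interfaces and of misleading interfaces per site. We bound $\iota$ from above and from below.

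*Upper bound.* The density of suboptimal agents is constant in time. By translation invariance, exchanges and the unbiased part of teaching do not contribute to its derivative. The computation leading to (11) thus gives

$$0\le-2\beta\iota+3\alpha\iota'+\mu .$$

Run the process for a time $t_0$ from the stationary law, with and without mutations. By (5), a mutation influences a given bond with probability at most $C\mu$. Lemma 4 then gives $\iota'\le\varepsilon(\kappa)\iota+C\mu$. Since $3\alpha\varepsilon(\kappa)\le\beta$,

$$\iota\le C_2\,\mu .\tag{16}$$

*Lower bound.* Take a sequence of such laws with $\mu\to0$, along which the density of suboptimal agents converges to $\rho$. Fix $T$. Choose $\ell$ so that the right-hand side of (5) at time $T$ is at most $q_1/2$. Consider two independent events.

- The ball $B(0,3\ell)$ is entirely suboptimal at time $0$. By (16), the probability is $\rho+o(1)$.
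- Exactly one mutation occurs in $B(0,\ell)\times[0,T]$, and it draws a policy in $\mathcal P^*$. The probability is at least $(1+o(1))\,\mu T|B(0,\ell)|/|\mathcal P|$.

Condition on both. Mutations outside $B(0,\ell)$ influence $B(0,2\ell)$ before time $T$ with probability $o(1)$, so we may delete them.

By Lemma 5, applied at the time of the remaining mutation, its site is optimal at time $T$ with probability at least $q_1$. A fixed site at distance $2\ell$ from the origin is suboptimal at time $T$ unless its lineage has traveled a distance $\ell$, which has probability at most $q_1/2$. Hence $B(0,2\ell)$ contains an interface at time $T$ with conditional probability at least $q_1/2-o(1)$.

By stationarity,

$$|B(0,2\ell)|\,\iota\ge\Big(\frac{\rho\,q_1}2+o(1)\Big)\frac{\mu T\,|B(0,\ell)|}{|\mathcal P|}.$$

The ratio of the two volumes is bounded in $\ell$. Comparison with (16) gives $\rho\le C/T$, with $C$ independent of $T$. Therefore $\rho=0$. ∎

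## V. Application: agents that push their neighbors

We now study a task that can be solved in every dimension. Agents are at rest on $\mathbb Z^d$ and have no internal state. The policy is $\xi_x\in\{0,1\}$. An agent with $\xi_x=1$ pushes: it pays a cost $c$ and shares a benefit $b$ among its neighbors. Writing $\Pi$ for the average over the $2d$ neighbors, we set

$$G_x=b\,(\Pi\xi)_x-c\,\xi_x,\qquad R(m)=m,\qquad\mathcal M=[-c,b],$$

with $0<c<b$ and $b+c\le1$. This is the donation game. The collective rewards are $b-c$ for pushing and $0$ for idling, so pushing is collectively optimal.

### A. Exact threshold at weak selection

Let $\mathcal A=4d(\Pi-1)$ be the generator of the walk that crosses each bond at rate $2$. Start this walk at a neighbor of the origin, let $T_0$ be its hitting time of the origin, and define

$$\varrho_d(\kappa)=\mathbb E\,e^{-\kappa T_0}.$$

Without selection, this is the probability that two neighbors have a common ancestor within an exponential time of mean $1/\kappa$.

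**Theorem 3.** *For the pushing task, let $d\ge1$ and $\kappa>0$, with $b\varrho_d(\kappa)\ne c$. There is $\alpha_1=\alpha_1(d,b,c,\kappa)>0$ such that, for $0<\alpha\le\alpha_1$, pushing takes over if $b\varrho_d(\kappa)>c$, and idling takes over if $b\varrho_d(\kappa)<c$.*

As $\kappa\downarrow0$, $\varrho_d(\kappa)$ increases to Pólya's return probability $\varrho_d(0)$. This equals one for $d\le2$ and is smaller than one for $d\ge3$, with $\varrho_3(0)\approx0.3405$ [24]. If $d\ge3$ and $\varrho_d(0)<c/b<1$, the worse policy therefore takes over for *every* memory time, once selection is weak enough. Together with Theorem 1, this gives a dichotomy.

**Corollary.** *The conclusion of Theorem 1 holds for all tasks with diffusive motion in dimension $d$ if and only if $d\le2$.*

*Proof of Theorem 3.* Constants may depend on $\kappa$. Take $h$ and $I$ as in Sec. IV C, now with $\theta=\alpha^2$. For $z\in\mathbb Z^d$, define

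$$Q(z)=\sum_xh(x)(\xi_x-\xi_{x+z})^2,\qquad Y(z)=\sum_xh(x)(\xi_x-\xi_{x+z})(m_x-m_{x+z}).$$

If $\xi_x\ne\xi_{x+z}$, the translate to $x$ of a fixed shortest path from $0$ to $z$ contains an interface. Thus

$$|Y(z)|\le Q(z)\le C|z|e^{\theta|z|}I .\tag{17}$$

We also have $Q(0)=Y(0)=0$ and $d\,\Pi Q(0)=I$.

A teaching event replaces one end of the pair $(x,x+z)$ by a neighbor, at rate $1+O(\alpha)$. For the drift of the memories, we use the identity

$$2(\xi_x-\xi_y)(\xi_{x'}-\xi_{y'})=(\xi_x-\xi_{y'})^2+(\xi_{x'}-\xi_y)^2-(\xi_x-\xi_{x'})^2-(\xi_y-\xi_{y'})^2,$$

with $y=x+z$, $x'=x+\mathbf e$ and $y'=y+\mathbf e$. After shifting the summation variable, we obtain for $z\ne0$

$$\begin{aligned}\mathcal LQ(z)&\simeq\mathcal AQ(z),\\ \mathcal LY(z)&\simeq\mathcal AY(z)+\kappa\big[b\,\Pi Q(z)-b\,\Pi Q(0)-c\,Q(z)-Y(z)\big].\end{aligned}\tag{18}$$

The errors come from selection and from the shifts of $h$. By (17), they are at most $C(\alpha+\theta)(1+|z|)e^{\theta|z|}I$. At $z=0$, the left-hand sides of (18) vanish, while the right-hand sides equal $4d\,\Pi Q(0)$ and $4d\,\Pi Y(0)$.

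Let $\varphi=(\kappa-\mathcal A)^{-1}\delta_0$ be the Green function. It decays exponentially and has sum $1/\kappa$. By the strong Markov property, $\Pi\varphi(0)=\varrho_d(\kappa)\varphi(0)$. Put $f=b\,\Pi\varphi-c\,\varphi$, so that

$$(\kappa-\mathcal A)f=b\,\Pi\delta_0-c\,\delta_0,\qquad f(0)=\big[b\varrho_d(\kappa)-c\big]\varphi(0).$$

Write $(f,Q)=\sum_zf(z)Q(z)$. We sum (18) against $f$ and $\varphi$, use the symmetry of $\Pi$, and subtract the terms at $z=0$. For small $\alpha$, the exponential decay of $\varphi$ dominates $e^{\theta|z|}$, and we find

$$\begin{aligned}\mathcal L(\varphi,Y)&=\kappa(f,Q)-b\,\Pi Q(0)-4d\,\varphi(0)\,\Pi Y(0)+O(\alpha)I,\\ \mathcal L(f,Q)&=\kappa(f,Q)-b\,\Pi Q(0)-4d\,f(0)\,\Pi Q(0)+O(\alpha)I.\end{aligned}$$

Consequently, the continuous function $W=[(\varphi,Y)-(f,Q)]/(2\varphi(0))$ satisfies $|W|\le CI$ and

$$\mathcal LW=-2d\,\Pi Y(0)+2\big[b\varrho_d(\kappa)-c\big]I+O(\alpha)I .$$

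Let $Z_1=\sum_xh(x)\xi_x$ and $Z_0=\sum_xh(x)(1-\xi_x)$. Since $\tanh u=u+O(u^3)$, Eq. (10) gives

$$\mathcal LZ_1=2d\,\alpha\,\Pi Y(0)+O(\alpha^2)I .$$

Combining the last two equations,

$$\mathcal L(Z_1+\alpha W)=-\mathcal L(Z_0-\alpha W)=2\alpha\big[b\varrho_d(\kappa)-c+O(\alpha)\big]I .$$

If $b\varrho_d(\kappa)<c$, take $\mathcal P^*=\{0\}$ and $V=Z_1+\alpha W$. Otherwise take $\mathcal P^*=\{1\}$ and $V=Z_0-\alpha W$. Then (14) holds for small $\alpha$. So does (13), because $|W|\le CI\le C\min(Z_0,Z_1)$. Lemma 5 completes the proof. ∎

Theorem 3 also shows how much memory is needed. The equation for $\varphi$ at the origin reads

$$1-\varrho_d(\kappa)=\frac{1-\kappa\varphi(0)}{4d\,\varphi(0)},\qquad\varphi(0)=\Big\langle\frac1{\kappa+2\omega(k)}\Big\rangle_k .$$

As $\kappa\to0$, this gives

$$1-\varrho_1(\kappa)\sim\sqrt{\kappa/2},\qquad1-\varrho_2(\kappa)\sim\frac{\pi}{\log(1/\kappa)}.$$

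To detect a small relative gain $\epsilon=1-c/b$ at weak selection, the swarm needs a memory time of order $\epsilon^{-2}$ on the line, and $\exp[(\pi+o(1))/\epsilon]$ in the plane.

### B. When the better agent always teaches

The restriction on $\alpha$ in Theorem 1 cannot be removed altogether. Consider $\alpha=\infty$, where the agent with the larger reward always teaches and ties are broken at random.

**Proposition 4.** *For the pushing task, let $\alpha=\infty$ and $0<b-c<b/(2d)$, with any $d\ge1$ and $\kappa>0$. Suppose that all memories initially equal $b-c$ and that exactly one agent idles. Then, almost surely, every agent eventually idles forever.*

*Proof.* Two properties hold at all positive times:

1. Every pushing agent has memory at most $b-c$.
2. Every idle agent with a pushing neighbor has memory greater than $b-c$.

Indeed, $G_x\le b-c$ for a pushing agent, and $G_x\ge b/(2d)>b-c$ for an idle agent with a pushing neighbor. Both properties therefore hold just after time $0$ and are preserved by (1).

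They are also preserved by teaching. Across an interface the idle agent teaches, and the student receives a memory greater than $b-c$. No new pushing agent appears, so no idle agent acquires a pushing neighbor. Teaching between idle agents cannot lower a memory, and teaching between pushing agents preserves the first property.

Hence idle agents are never converted, and each converts each pushing neighbor at rate $2$. ∎

## VI. Discussion and conclusion

### A. Summary of the findings

On the lattices covered by Theorem 1, weak selection and a long inherited memory make local imitation select the best common policy. For finitely many policies, each with a single stationary value $g(p)$ of the observable, the relevant ranking is $R(g(p))$. This has the form of the leading term of the effective reward of Ref. [4], with $g(p)$ now computed in the fully interacting swarm.

Correlations are essential to this result. In the pushing task, a description that treats neighbors as independent gives both policies the same mean benefit and sees only the cost.

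### B. Limitations and open questions

- The lattice is fully occupied, the task is homogeneous, and the sets of states and policies are finite. Dilute or off-lattice swarms, continuous policies and the white noise in the memory equation of Ref. [4] are not covered.
- In the plane, policy-dependent or state-dependent motion is allowed only as a small perturbation.
- The constants $\alpha_0$ and $\kappa_0$ come from a compactness argument and are not explicit. Section V shows that the required memory can be exponentially long in the plane.
- For $d\ge3$, failure is proved for small $\alpha$ at fixed $\kappa$. We make no claim about $\kappa\to0$ at fixed $\alpha$.
- Optimality refers to swarms with a common policy. A mixture of policies could perform better.

### C. Connection to swarm robotics

Copying the memory was introduced to keep the reward of the student consistent with its new policy [2,4]. Our proof gives it a second role: it turns an individual sensor into an estimator of the collective performance of a policy.

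The proof also yields a sufficient condition that can be measured. Without selection, $|D_t|$ is a martingale with unit jumps at total rate $2|\partial D_t|$, so $\mathrm{Var}\,|D_T|=2T\Sigma_T$. Lemma 1 was used only through $\Sigma_T\to0$. Theorems 1 and 2 therefore hold on $\mathbb Z^d$ for any motion of Sec. II A for which $\mathrm{Var}\,|D_T|=o(T)$, uniformly in the initial configuration. This variance can be estimated by letting robots copy an identifier along with the policy.

### D. Connection to evolutionary biology

The condition $b\varrho_d(\kappa)>c$ is a form of Hamilton's rule [6], with relatedness measured over one memory time. As $\kappa\to\infty$, $\varrho_d(\kappa)$ vanishes, in agreement with the absence of cooperation under memoryless pairwise comparison [9]. As $\kappa\to0$ in low dimension, it tends to one. Theorem 1 extends this last limit from additive games to nonlinear rewards and interacting physical dynamics. Selection then acts as if it compared whole groups, although the model contains no groups.
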